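# Telescoping Captures Polynomial Space: A Universality Theorem for Propositional $Log_A\mathbf{G}$ under Free Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehab and Ismail have proposed the graded logic $Log_A\mathbf{G}$ as a unified framework for non-monotonicity. We determine exactly what its propositional fragment unifies, under free valuations and with integer grades fused by sum and maximum. A translation turns the rules of a formalism, together with a bound on the length of the facts, into a theory in polynomial time. It may use auxiliary atoms, but it must leave facts and queries unchanged and keep consistent facts consistent. We prove that an inference relation arises in this way, as what is believed at all sufficiently high levels, if and only if it is reflexive, consistent, deductively closed, independent of the syntax of the facts, and decidable in polynomial space. We also give exact characterizations for families of belief spaces, for translations that need no bound on the facts, for fixed points, and for polynomially many levels. Two grades and no nesting suffice. For translations with no bound on the facts we prove two unconditional exponential lower bounds: one for simulating $Log_A\mathbf{G}$ in default logic, and one for expressing circumscription at a single level of $Log_A\mathbf{G}$.

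## 1 Introduction

Default logic [18], autoepistemic logic [17], circumscription [16] and their many relatives all combine a stock of defeasible rules with a changing body of facts. They do so by very different mechanisms, and the usual way to compare them is to translate one into another. A translation is most informative when it is *modular*: the rules are translated once, and the facts are then added as they stand. Imielinski [10] and Gottlob [9] showed that modular translations can fail to exist between familiar formalisms. Janhunen [12] arranged the main formalisms in a hierarchy under polynomial, faithful and modular translations, with default logic in its top class. It is natural to ask for one logic into which every reasonable formalism translates, and for a precise meaning of "reasonable".

Ehab and Ismail [5] put forward $Log_A\mathbf{G}$ [11] for this role. Its theories attach grades to propositions, and a process called *telescoping* admits and withdraws graded propositions level by level. Their idea is to let different levels of one theory display different belief spaces of the formalism being translated. They apply it to the argument systems of Lin and Shoham [15]. For $r$ non-monotonic rules, their theory has terms for each of the $2^r-1$ non-empty sets of rules, nested to depth up to $2^r-1$. They show that each belief space is contained in some level, and give a weaker converse. This leaves open which formalisms $Log_A\mathbf{G}$ captures exactly, and at what cost.

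We answer both questions for propositional theories under free valuations, with integer grades fused by sum and maximum. Call an inference relation *regular* if its conclusions from a consistent fact include that fact, are consistent and deductively closed, and do not depend on how the fact is written. Our translations are modular, run in polynomial time, preserve the consistency of the facts, and are told a bound on the length of the facts. They capture exactly the following regular relations.

| Conclusions are read | Regular relations captured |
|---|---|
| at all sufficiently high levels | those decidable in polynomial space |
| at a fixed point | those whose conclusions have a short presentation computable in polynomial space |
| at a polynomial level | those whose conclusions have a presentation computable in polynomial time with a $\Sigma_2^p$ oracle |

We also characterize the families of belief spaces that can be displayed, with none missing and, after an initial segment, no spurious level. This result and the first row of the table have exact counterparts for translations that are given no bound on the facts. Under such translations $Log_A\mathbf{G}$ is strictly stronger than default logic, with no complexity-theoretic assumption.

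Non-monotonic logics with PSPACE-complete reasoning problems are known, nested circumscription being one [4]. Completeness, however, only provides reductions that rewrite the facts and the query. The succinctness results of Gogic et al. [6] and Cadoli et al. [3] likewise translate a knowledge base as a whole. From the latter we borrow the idea of telling a compiler the length of the input that it does not see. The nearest analogue of our result is that non-inflationary fixed-point queries capture polynomial space on ordered databases [1]. There the input can be read directly, and the output is stored apart from it. In $Log_A\mathbf{G}$, facts and conclusions lie in one deductively closed set. A theory must therefore examine possibilities that its current beliefs exclude, and pass between contradictory belief spaces in a single step. Most of our construction serves these two purposes.

Section 2 recalls $Log_A\mathbf{G}$ and reduces telescoping to a finite process. Section 3 defines inference systems and their translations. Section 4 contains the construction, the characterizations and the lower bounds, and Section 5 concludes.

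## 2 $Log_A\mathbf{G}$

We follow the definitions of [5]. The conventions fixed in this section apply to every result in the paper.

### 2.1 Syntax and Free Valuations

*Terms* are built from propositional atoms and $true$ by $\neg,\wedge,\vee$ and $\mathbf G(\phi,d)$, where the grade $d$ is a positive integer in binary. We write $\supset$ for material implication. A *formula* is a term without $\mathbf G$, and a *theory* is a finite set of terms. A theory is *unnested* if no $\mathbf G$ occurs inside another.

Graded consequence in [5] is relative to a valuation in a Boolean algebra of propositions. Some choice of valuation is needed, since one that sends $a$ to $\bot$ blocks even the inference from $\mathbf G(a,1)$ to $a$. We take the valuation that makes no accidental identifications.

**Definition 2.1.** Let $\mathbb T$ be a theory and $At$ a finite set of atoms. Regard each subterm $\mathbf G(\phi,d)$ of $\mathbb T$ as a new *grading atom* with *body* $\phi$. By recursion on nesting depth, identify $\mathbf G(\phi,d)$ with $\mathbf G(\psi,d)$ when $\phi$ and $\psi$ are classically equivalent. The *free valuation* takes its values in the Boolean algebra freely generated by $At$, the atoms and grading atoms of $\mathbb T$, and a spare atom $*$. The grading function sends $(p,d)$ to the grading atom with body $p$ and grade $d$ if there is one, and to $*$ otherwise. Grades have their usual order.

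The algebra is finite, so it meets the completeness and boundedness requirements of [5]. The atom $*$ only makes the grading function total. No consistent set of terms over the other generators implies it, and it plays no further part. We identify terms with the propositions they denote.

### 2.2 Graded Filters

For a set $Q$ of propositions, the filter $F(Q)$ is the set of its classical consequences. A proposition is *graded in* $Q$ if it is the body of a grading atom in $Q$. The set $E^1(Q)$ consists of $Q$ and the propositions graded in $Q$.

A *chain of $p$ in $Q$* is a sequence $q_0,\dots,q_r$ of grading atoms in $Q$ in which $q_i$ has body $q_{i+1}$ and $q_r$ has body $p$. Chains do not cycle, because every term representing $q_i$ has a proper subterm representing $q_{i+1}$. The *fused grade* of $p$ in $Q$ is the largest sum of grades along such a chain. Sum and maximum are the operators used for the translation in [5].

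**Definition 2.2.** Let $\mathcal T$ be a theory, called the *top theory*.

1. A *kernel* of $Q$ is a minimal inconsistent subset of $Q$. A member $p$ of a kernel $X$ *survives* $X$ if $p$ is ungraded in $Q$, or if some $q\in X\setminus F(\mathcal T)$ is ungraded in $Q$ or has a smaller fused grade than $p$. The set $\kappa(Q)$ consists of the members of $Q$ that survive every kernel containing them.
2. The set $\varsigma(Q)$ of *supported* propositions is the least $S\supseteq F(\mathcal T)$ that contains every $p\in Q$ having a chain in $Q$ whose first member lies in $F(S)$.
3. The *graded filters* are $\mathcal F^0=F(\mathcal T)$ and $\mathcal F^{n+1}=F(\varsigma(\kappa(E^1(\mathcal F^n))))$.

The members of $\mathcal F^n$ are the *graded consequences at level $n$*. Level $n$ is a *fixed point* if $\mathcal F^n=\mathcal F^{n+1}$.

The definition of a kernel in [5] also asks that it remain inconsistent when its embedded propositions are added. This is automatic for an inconsistent set.

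### 2.3 Telescoping as a Finite Process

Let $A$ be a set of bodies with $\mathcal T\cup A$ consistent, and let $Q=E^1(F(\mathcal T\cup A))$. The *candidates* of $A$ are the members of $Q$ that are graded in $Q$. For a candidate $p$, let $K_p$ consist of $p$ and the candidates outside $F(\mathcal T)$ whose fused grade is at least that of $p$. A set is *irredundant* if none of its members follows from the others. We say that $p$ is *defeated* if there is an irredundant $Y$ such that $p\in Y\subseteq K_p$ and $\mathcal T\cup Y$ is inconsistent.

The next lemma shows that $\kappa$ acts on the candidates as a form of safe contraction [2].

**Lemma 2.1.** *The set $\kappa(Q)$ is $Q$ without the defeated candidates.*

*Proof.* By Definition 2.2, a member $p$ of a kernel $X$ fails to survive it exactly when $p$ is a candidate and $X\subseteq F(\mathcal T)\cup K_p$. Given such an $X$, put $Y=(X\setminus F(\mathcal T))\cup\{p\}$. Then $Y\subseteq K_p$ and $\mathcal T\cup Y$ is inconsistent. As a subset of a minimal inconsistent set, $Y$ is irredundant.

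Conversely, let $Y$ witness the defeat of $p$. Irredundancy says that $(Y\setminus\{q\})\cup\{\neg q\}$ is consistent for each $q\in Y$. So if $Y$ is inconsistent, it is a kernel. If it is consistent, then $Y\cup\{\neg\bigwedge Y\}$ is a kernel, and $\neg\bigwedge Y\in F(\mathcal T)$. In both cases $p$ fails to survive. ∎

A *world* is a truth assignment to $At$, and a *fact* is a satisfiable formula $W$ over $At$. A *membership query* asks whether a given world satisfies $W$.

**Lemma 2.2.** *Let $\mathcal T=\mathbb T\cup\{W\}$ be consistent. There are sets of bodies $A_0=\varnothing,A_1,\dots$, disjoint from $F(\mathcal T)$, with the following properties.*

1. *$\mathcal F^n=F(\mathcal T\cup A_n)$, and this filter is consistent.*
2. *$A_{n+1}$ consists of undefeated candidates of $A_n$. For fixed $\mathbb T$, it depends only on $A_n$ and the models of $W$.*
3. *$A_{n+1}$ is computable from $\mathbb T,W,A_n$ in polynomial time with a $\Sigma_2^p$ oracle. It is also computable in space polynomial in $|\mathbb T|+|At|$, using $W$ only through membership queries.*

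*Proof.* Proceed by induction, putting $A_{n+1}=\varsigma(\kappa(E^1(\mathcal F^n)))\setminus F(\mathcal T)$. Its members are undefeated candidates by Lemma 2.1. Since the definitions use $\mathcal T$ only through $F(\mathcal T)$, (2) follows.

Suppose that $\mathcal T\cup A_{n+1}$ is inconsistent, and take a minimal $Y\subseteq A_{n+1}$ inconsistent with $\mathcal T$. It is non-empty and irredundant, so a member of least fused grade is defeated. This contradiction proves (1).

For (3), polynomially many classical entailment tests identify the grading atoms and determine which grading atoms and bodies lie in $E^1(\mathcal F^n)$. Fused grades are weights of heaviest paths in an acyclic graph. Defeat is a $\Sigma_2^p$ property: guess $Y$ and assignments witnessing its irredundancy, and check inconsistency. The supported bodies are then found one at a time by entailment tests and searches for chains. For the space bound, run through all sets $Y$, and perform each classical test by running through all truth assignments, evaluating $W$ by a membership query. ∎

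If $\mathbb T$ has $N$ bodies, then $(A_n)$ is the orbit of a map on at most $2^N$ sets. Hence the sets that occur infinitely often are exactly the $A_n$ with
$$2^N\le n<2^{N+1}.\tag{1}$$

**Example 2.1.** Let $\mathcal T=\{\mathbf G(a,1),\ a\supset\mathbf G(\neg a,1)\}$. The only candidate of $A_0$ is $a$, so $A_1=\{a\}$. The candidates of $A_1$ are $a$ and $\neg a$, which defeat each other. Thus $a$ is believed exactly at the odd levels.

**Remark 2.1.** Some examples in [5] count a conflict against $p$ only if $p$ is needed for it, given the top theory. This amounts to requiring the set $Y$ in the definition of defeat to be minimal among the sets inconsistent with $\mathcal T$. Our results hold under that reading too. It is a stronger condition, it is still in $\Sigma_2^p$, and every defeat on which our proofs rely has a minimal witness.

## 3 Inference Systems

We make no assumption about the internal mechanism of a formalism. A *description* $D$ is a string, from a set recognizable in polynomial time, that lists among other things a finite vocabulary $At$. It may be a set of defaults, a circumscription policy or a weighted knowledge base. Facts, worlds and queries are over $At$, and $Cn$ is classical consequence over $At$.

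**Definition 3.1.** An *inference system* assigns to each description $D$ and fact $W$ a set $C_D(W)$ of formulas. It is *regular* if

1. $W\in C_D(W)$;
2. $C_D(W)$ is consistent and closed under $Cn$; and
3. $C_D(W)=C_D(W')$ whenever $W$ and $W'$ are equivalent.

A *belief-space system* assigns instead a family $Bel_D(W)$ of sets of formulas. It is *regular* if each family is non-empty, its members satisfy 1 and 2, and equivalent facts receive the same family.

**Example 3.1.** Let $D$ consist of the defaults $q:p/p$ and $r:\neg p/\neg p$, and let $Bel_D(W)$ be the set of extensions. Then $Bel_D(q)=\{Cn(q\wedge p)\}$, while $Bel_D(q\wedge r)$ has two mutually inconsistent members. Intersecting the members of each family gives skeptical inference.

For a Boolean circuit $\theta(w,z)$, let $Th(W,\theta)$ be the set of formulas true in every world $w$ that satisfies $W$ and $\exists z\,\theta(w,z)$. We call $\theta$ a *presentation* of this set.

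For a theory $\mathbb T$, let $B_n(\mathbb T,W)$ be the set of formulas over $At$ that are graded consequences of $\mathbb T\cup\{W\}$ at level $n$. Let $Lim(\mathbb T,W)$ be the family of sets that equal $B_n(\mathbb T,W)$ for infinitely many $n$. Thus $\bigcap Lim(\mathbb T,W)$ consists of the formulas believed at all sufficiently high levels.

**Definition 3.2.** A *translation* is a polynomial-time map $(D,1^m)\mapsto\mathbb T_{D,m}$ such that $\mathbb T_{D,m}\cup\{W\}$ is consistent for every fact $W$ of length at most $m$. It is *unbounded* if $\mathbb T_{D,m}$ does not depend on $m$. It *captures* a system in one of the following senses if the stated condition holds for all $D$, $m$ and facts $W$ of length at most $m$.

1. A belief-space system: $Bel_D(W)=Lim(\mathbb T_{D,m},W)$.
2. An inference system *in the limit*: $C_D(W)=\bigcap Lim(\mathbb T_{D,m},W)$.
3. An inference system *at a fixed point*: some level $n$ is a fixed point, and $C_D(W)=B_n(\mathbb T_{D,m},W)$.
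4. An inference system *at a polynomial level*: $C_D(W)=B_{q(|D|+m)}(\mathbb T_{D,m},W)$ for a fixed polynomial $q$.

A translation never sees the facts or the query. An unbounded translation produces one theory for facts of all lengths, which is modularity in the sense of [9, 12].

## 4 Inference Systems in $Log_A\mathbf{G}$

We first show that telescoping can run a computation that questions the facts while displaying a belief space of its choice. The characterizations are then obtained by choosing the computation.

### 4.1 Devices

Fix a length $\lambda$ and code circuits by strings of that length, so that every string is a code and evaluation takes polynomial time. The tuples $x$ and $z$ below have length $\lambda$.

**Definition 4.1.** A *device* over $At$ has configurations $c\in\{0,1\}^\ell$ and is given by four circuits:

- $show(c)$ is the code of a circuit $\theta(w,z)$;
- $ask(c)$ is the code of a circuit $\chi(w,x,z)$, called a *question*;
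- $next(c,b)$ is a configuration, for each bit $b$;
- $halt(c)$ is a bit.

Given a fact $W$, the *answer* to $\chi$ is 1 if there is a value $\xi$ of $x$ for which $W(w)\wedge\chi(w,\xi,z)$ is unsatisfiable, and 0 otherwise. The *run* on $W$ starts from $c_0=0^\ell$. It stops at $c_t$ if $halt(c_t)=1$, and otherwise continues with $c_{t+1}=next(c_t,b_t)$, where $b_t$ is the answer to $ask(c_t)$. Write $\theta_t$ for the circuit coded by $show(c_t)$. The run is *sound* if every $W\wedge\theta_t$ is satisfiable.

**Observation 4.1.** *A membership query or a $\Sigma_2^p$ query can be answered with one question. With $O(|At|)$ questions one can test whether a circuit $h(w)$ is equivalent to $W$, and find a world on which they differ if it is not.*

*Proof.* The question $w=w_0$ has answer 0 exactly when $w_0$ satisfies $W$. If $\chi$ ignores $w$, then its answer is the truth value of $\exists x\forall z\,\neg\chi$, because $W$ is satisfiable.

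Let $\pi$ be a conjunction of literals over $At$. The question $\pi(w)\wedge\neg h(w)$ tests whether $\pi\wedge W\wedge\neg h$ has a model. Reading the first $|At|$ bits of $x$ as a world, the question $(\pi(x)\wedge h(x))\supset(w=x)$ has answer 1 exactly when $\pi\wedge h\wedge\neg W$ has a model. A world on which $h$ and $W$ differ is found by extending $\pi$ one literal at a time. ∎

We shall describe devices as deterministic polynomial-space algorithms on input $(D,1^m)$. Such an algorithm may ask questions, and may replace its displayed circuit, which is initially $true$. The usual simulation of a machine step by a circuit turns it into a device in polynomial time. Two buffers and a flag make each change of display take one step, and a step that needs no answer asks a dummy question.

### 4.2 From Devices to Theories

The theory has three *ports*: a strong display $H$, a weak display $L$, and a probe $P$. They use the *port atoms* $e,e'$ and four $\lambda$-tuples $v^H,v^L,v^P,x$. Writing $v=\alpha$ for the set of literals that give $v$ the value $\alpha$, put
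$$H(\alpha)=\{e\}\cup(v^H=\alpha),\qquad L(\alpha)=\{e'\}\cup(v^L=\alpha),\qquad P(\beta)=\{\neg e\}\cup(v^P=\beta).$$

Introducing an atom for each gate of a circuit evaluator gives a polynomial-size formula $U(v,x)$ over $At$, $v$, $x$ and private atoms. For given values $w,\alpha,\xi$ of $At,v,x$, the private atoms can be chosen to satisfy $U$ exactly when the circuit coded by $\alpha$ accepts $(w,\xi,z)$ for some $z$. Take three copies $U_H(v^H)$, $U_L(v^L)$ and $U_P(v^P,x)$ with disjoint private atoms. In the first two, $x$ is also replaced by private atoms.

A *controller* operates the ports in five phases. Its state is $\sigma=(j,c,\bar c)$, where $j$ is the phase, $c$ the current configuration and $\bar c$ the previous one. States are coded in binary, with $(0,c_0,c_0)$ as the zero string. In each state the controller *requests* a set $R(\sigma)$ of literals. It has one input bit $b$.

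| $j$ | $R(\sigma)$ | Next state |
|---|---|---|
| 0 | $H(show(c))\cup L(show(\bar c))$ | $(1,c,\bar c)$ |
| 1 | $H(show(c))\cup P(ask(c))$ | $(2,c,\bar c)$ |
| 2 | $H(show(c))\cup P(ask(c))$ | $\sigma$ if $halt(c)=1$, otherwise $(3,c,\bar c)$ |
| 3 | $H(show(c))\cup L(show(c))$ | $(4,next(c,b),c)$ |
| 4 | $L(show(\bar c))$ | $(0,c,\bar c)$ |

Build a circuit of NAND gates that computes the next state from $\sigma$ and $b$. Include gates, depending on $\sigma$ alone, that test whether $l\in R(\sigma)$ for each literal $l$ that can be requested, and a gate $\rho$, also depending on $\sigma$ alone, that tests whether $j=3$.

As in the standard double-rail encoding [7], the input $b$ and each gate $g$ get two *wire atoms*, $b^0,b^1$ and $g^0,g^1$. Bit $i$ of the state is represented in the same way by atoms $s_i^0,s_i^1$. These last atoms, together with three further atoms $o,y,u$, are the *control atoms*. All the atoms introduced here lie outside $At$.

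**Definition 4.2.** Give the literals $\neg e$, $e'$ and $y$ grade 1, and all other literals grade 2. Write $\mathbf G(l)$ for the term that grades $l$ accordingly. The *theory of the device* consists of the *constraints*
$$e\supset U_H(v^H),\qquad e'\supset U_L(v^L),\qquad(\neg e\wedge y)\supset U_P(v^P,x),$$
and the following *rules*:

1. $\mathbf G(o)$, $\mathbf G(y)$, $\mathbf G(u)$, and $\mathbf G(x_i)$, $\mathbf G(\neg x_i)$ for every $i$;
2. $\mathbf G(s_i^0)$ and $o\supset\mathbf G(s_i^1)$ for every state bit $i$;
3. $y\supset\mathbf G(\neg u)$, $\ (\rho^1\wedge u)\supset b^1$, $\ (\rho^1\wedge y)\supset b^0$ and $\rho^0\supset b^0$;
4. $f^0\supset g^1$, $\ h^0\supset g^1$ and $(f^1\wedge h^1)\supset g^0$ for every gate $g=\mathrm{NAND}(f,h)$;
5. $g^0\supset\mathbf G(\neg s_i^1)$ and $g^1\supset\mathbf G(\neg s_i^0)$, where $g$ computes the next value of bit $i$;
6. $g^1\supset\mathbf G(l)$, where $g$ tests whether $l\in R(\sigma)$.

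This theory is unnested, uses two grades, and is computable from the device in polynomial time.

The idea is as follows. Both values of each state bit are offered at every step after the first, and rule 5 cancels the wrong one. A question is answered by whether $y$ is defeated. This uses the fact, familiar from [14], that membership in a minimal inconsistent set can express a $\Sigma_2^p$ condition. The probe is switched on by $\neg e$ and the strong display by $e$. The only kernel containing both is $\{e,\neg e\}$, so what is displayed cannot affect the answer. Finally, before the display changes, it is copied to the weak port, where the next display can overrule it in one step.

Fix a fact $W$ on which the run is sound, and let $\mathcal T$ be the theory of the device together with $W$. A set of literals is *clash-free* if it contains no complementary pair.

**Observation 4.2.** *Let $Y$ be a clash-free set of literals on control and port atoms, and let $\alpha$ code a circuit $\theta(w,z)$.*

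1. *If $Y$ contains none of $e,e',y$, then $\mathcal T\cup Y$ is consistent.*
2. *Suppose that the literals of $Y$ on $e,v^H$ lie in $H(\alpha)$ and, if $e'\in Y$, that its literals on $v^L$ lie in $L(\alpha)$. Then every model of $Th(W,\theta)$ extends to a model of $\mathcal T\cup Y$. If $Y$ also includes $H(\alpha)$ or $L(\alpha)$, no other world does.*
3. *If $\mathcal T\cup Y$ is consistent, the grading atoms and control atoms that it implies are those obtained from $Y$ by forward chaining with the rules.*

*Proof.* The rules are definite clauses whose heads are wire atoms or grading atoms. These do not occur in $W$, in $Y$ or in the constraints, so the rules can always be satisfied by making all heads true.

For (1), make $e,e',y$ false. For (2), make $H(\alpha)$ true, which satisfies the third constraint. Make $L(\alpha)$ true if $e'\in Y$, and make $e'$ false otherwise. The remaining constraints can be satisfied at any model of $Th(W,\theta)$. Conversely, either of $H(\alpha)$ and $L(\alpha)$ forces $\exists z\,\theta$.

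For (3), take a model of $\mathcal T\cup Y$ and make false every control atom that is not in $Y$. The constraints remain true, because the only control atom in them is $y$, which occurs negatively. Then make a head true exactly when forward chaining derives it. The result is again a model. ∎

By parts 1 and 2, with $\alpha=show(c_0)$, the theory $\mathcal T$ is consistent with each single literal on control and port atoms. Hence none of these literals lies in $F(\mathcal T)$.

As the theory is unnested, the candidates of $A_n$ are the literals $l$ with $\mathbf G(l)\in\mathcal F^n$, and their fused grades are their grades. A set of literals is irredundant exactly when it is clash-free or is a complementary pair. So a candidate $l$ is defeated exactly when one of the following holds.

- **(D1)** Its complement is a candidate of at least the same grade.
- **(D2)** It belongs to a clash-free set of candidates, all of at least its grade, that is inconsistent with $\mathcal T$.

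**Proposition 4.1.** *Let $\mathbb T$ be the theory of a device whose run on $W$ is sound. For every configuration $c_t$ of the run,*
$$B_n(\mathbb T,W)=Th(W,\theta_t)\qquad\text{for }5t+2\le n\le5t+6.$$
*If the run stops at $c_t$, then level $5t+4$ is a fixed point. If it never stops, no level is a fixed point.*

*Proof.* Let $\sigma_1=(0,c_0,c_0),\sigma_2,\dots$ be the states of the controller when its input in phase 3 is the answer to $ask(c)$. We prove the following by induction on $n\ge1$, where $\sigma_n=(j,c,\bar c)$.

- **(I1)** $A_n$ contains $o$, and it contains $s_i^k$ exactly when bit $i$ of $\sigma_n$ is $k$.
- **(I2)** If $n\ge2$, the literals of $A_n$ on $e,e',v^H,v^L$ form $H(show(c))$ when $j\in\{1,2,3\}$, and form $L(show(\bar c))$ when $j\in\{4,0\}$.
- **(I3)** If $j\in\{2,3\}$, then $y\in A_n$ exactly when the answer to $ask(c)$ is 0. If $j=3$, then $u\in A_n$ exactly when it is 1.

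**Base case.** The candidates of $A_0$ are $o,y,u$, the atoms $s_i^0$, and the literals on $x$. The last of these are defeated by (D1). By Observation 4.2(2), (D2) does not apply. The other candidates are graded in $\mathcal T$, hence supported, and they form $A_1$. This gives (I1), and the other claims are vacuous.

**Induction step.** By (I1) and (I3), forward chaining from $A_n$ derives exactly one of $b^0,b^1$, and in phase 3 it derives the correct answer. It therefore derives exactly the correct atom for every gate. By Observation 4.2(3), the candidates of $A_n$ are:

- $o,y,u$, all $s_i^k$, and all literals on $x$;
- $\neg s_i^k$, whenever bit $i$ of $\sigma_{n+1}$ is not $k$;
- $\neg u$, if $y\in A_n$;
- the members of $R(\sigma_n)$.

*The state.* A clash-free set of candidates of grade 2 contains neither $\neg e$ nor $e'$, and its literals on $e,v^H$ lie in $H(show(c))$. By soundness and Observation 4.2(2), it is consistent with $\mathcal T$. So a candidate of grade 2 is defeated exactly when its complement is a candidate of grade 2. The undefeated atoms among $o,y,u,s_i^0$ are supported directly, and the undefeated $s_i^1$ are supported through $o$. This proves (I1) for $n+1$, and also
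$$u\in A_{n+1}\iff y\notin A_n.\tag{2}$$

*The display.* Let $l$ be a literal that can be requested. The gate testing for $l$ depends on the state alone. Hence, if $l\in R(\sigma_{n+1})$, then $\mathbf G(l)$ follows from $\mathcal T$ and the state atoms just shown to be supported. Otherwise, by Observation 4.2(3), it does not follow from $\mathcal T\cup A_{n+1}$. Thus $l\in A_{n+1}$ exactly when $l$ lies in $R(\sigma_n)\cap R(\sigma_{n+1})$ and is undefeated. Requested literals of grade 2 are undefeated, since the only complementary pair ever requested is $e,\neg e$, and $\neg e$ has grade 1. There are two cases.

1. If $j\in\{0,1,2\}$, the intersection is $H(show(c))$, possibly together with $P(ask(c))$. In the latter case $\neg e$ is defeated by $e$. So the literals of $A_{n+1}$ on $e,e',v^H,v^L$ form $H(show(c))$.
2. If $j\in\{3,4\}$, the intersection is $L(\alpha)$, where $\alpha=show(c)$ for $j=3$ and $\alpha=show(\bar c)$ for $j=4$. Every clash-free set of candidates satisfies the hypothesis of Observation 4.2(2) for $\alpha$, and $\neg e'$ is never a candidate. So $e'$ is undefeated, and all of $L(\alpha)$ lies in $A_{n+1}$.

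This proves (I2) for $n+1$.

*The answer.* The next phase is 2 or 3 exactly when $j\in\{1,2\}$, so assume this. Let $\beta=ask(c)$ code $\chi$. Since $\neg y$ is never a candidate, $y$ can be defeated only by (D2).

Suppose that the answer is 1, with witness $\xi$. Then $\{y\}\cup P(\beta)\cup(x=\xi)$ is a clash-free set of candidates, and the third constraint makes it inconsistent with $\mathcal T$. So $y$ is defeated. Without $y$ this set is consistent with $\mathcal T$ by Observation 4.2(1), so $y$ also belongs to a minimal witness, as Remark 2.1 requires.

Suppose that the answer is 0, and let $Y$ be a clash-free set of candidates. Note that $e'\notin Y$. If $\neg e\notin Y$, then $\mathcal T\cup Y$ is consistent by Observation 4.2(2). If $\neg e\in Y$, make $e$ and $e'$ false, give $v^P$ the value $\beta$, and extend the literals of $Y$ on $x$ to a value $\xi$. Since $W\wedge\chi(w,\xi,z)$ is satisfiable, $\mathcal T\cup Y$ is again consistent. So $y$ is undefeated.

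This proves the first part of (I3) for $n+1$. Phase 3 is always preceded by phase 2 with the same $c$, so the second part follows from (2) and (I3) for $n$. The induction is complete.

If the run does not stop at $c_t$, then levels $5t+2,\dots,5t+6$ have phases $1,2,3,4,0$. At each of them, (I2) and Observation 4.2(2) give $B_n=Th(W,\theta_t)$.

If the run stops at $c_t$, the same equation holds for all $n\ge5t+2$. From level $5t+3$ on, the controller state and the status of $y$ are constant, and so are the candidates. In an unnested theory the candidates of $A_n$, with their graders, determine $A_{n+1}$. Hence $A_n$ is constant from level $5t+4$ on.

If the run never stops, consecutive controller states differ. By (I1) and Observation 4.2(3), so do consecutive filters. ∎

**Example 4.1.** Take $W=q\wedge r$ in Example 3.1, and suppose that a device shows $p$ at step $t$ and $\neg p$ at step $t+1$. At level $5t+6$ the belief in $p$ is held through the weak port. The candidates include the weak display of $p$ and the strong display of $\neg p$. The only literal of grade 1 in these two displays is $e'$, so the strong display survives intact. Level $5t+7$ believes $\neg p$, and there is no level in between at which the theory is undecided.

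### 4.3 The Characterizations

Recall that theories are propositional, valuations are free, and grades are fused by sum and maximum. Whenever a translation exists in one of the next three theorems, it can be chosen to produce unnested theories with grades 1 and 2.

**Theorem 4.1.** *An inference system is captured in the limit by some translation if and only if it is regular and the set $\{(D,W,\phi):\phi\in C_D(W)\}$ is in PSPACE.*

*It is captured in the limit by an unbounded translation if and only if it is regular and $\phi\in C_D(W)$ is decidable in space polynomial in $|D|+|\phi|$, using $W$ only through membership queries.*

*Proof.* Suppose that a translation captures the system. Conditions 1 and 2 of regularity follow from Lemma 2.2(1). For condition 3, choose $m$ at least as large as the lengths of both facts and apply Lemma 2.2(2).

To decide whether $\phi\in C_D(W)$, compute $\mathbb T_{D,|W|}$ and then the sets $A_n$ in turn, keeping only the current set and a counter. Test $\phi$ at every level in the range (1). By Lemma 2.2(3), this takes polynomial space. For an unbounded translation use $\mathbb T_{D,1}$. The space is then polynomial in $|D|+|\phi|$, and only membership queries are needed.

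Conversely, suppose that the system is regular and in PSPACE. The decision procedure expects the text of $W$, which a device cannot read. It can, however, find a substitute. On input $(D,1^m)$, our algorithm proceeds in two stages.

1. Run through the formulas over $At$ of length at most $m$. Compare each with $W$ on every world, using membership queries. Keep the first formula $W^*$ that agrees with $W$ everywhere.
2. Cycle through the worlds forever. For a world $w$, let $\delta_w$ be the conjunction of the literals true in it. Display $\delta_w$ if $\neg\delta_w\notin C_D(W^*)$, and otherwise leave the display unchanged.

This uses space polynomial in $|D|+m$. If $|W|\le m$, the first stage succeeds, and $C_D(W^*)=C_D(W)$ by regularity. Since $C_D(W)$ is deductively closed, the worlds displayed are exactly its models. There is at least one, and all of them satisfy $W$. So the run is sound, the initial display is eventually replaced, and each model is displayed infinitely often.

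Let $\mathbb T_{D,m}$ be the theory of this device. By Proposition 4.1, $Lim(\mathbb T_{D,m},W)$ consists of the sets $Cn(\delta_w)$ for the models $w$ of $C_D(W)$. Their intersection is $C_D(W)$.

For the unbounded case, omit the first stage and run the given procedure with membership queries. The device then does not depend on $m$. ∎

The theorem imposes no further postulates. In particular, neither cut nor cautious monotony need hold between facts and their consequences in the limit. The next theorem concerns the individual belief spaces.

**Theorem 4.2.** *A belief-space system is captured by some translation if and only if it is regular and there are a polynomial $p$ and a PSPACE predicate $S$ such that*
$$Bel_D(W)=\{Th(W,\theta):|\theta|\le p(|D|+|W|)\text{ and }S(D,W,\theta)\}.$$
*The same holds for unbounded translations, with the bound $p(|D|)$ and with $S$ decided in space polynomial in $|D|+|\theta|$, using $W$ only through membership queries.*

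*Proof.* Suppose that a translation captures the system. Regularity follows from Lemma 2.2 as before. Let $\mathbb T=\mathbb T_{D,|W|}$. Read the conjunction of $\mathbb T\cup A_n$ as a circuit whose inputs $z$ are the grading atoms and the atoms outside $At$. This circuit has size polynomial in $|\mathbb T|+|At|$ and presents $B_n(\mathbb T,W)$. Let $S(D,W,\theta)$ say that $\theta$ is this circuit for some $n$ in the range (1). Lemma 2.2(3) gives the required space bound in both cases.

Conversely, find $W^*$ as in Theorem 4.1. Then cycle forever through the circuits $\theta$ of length at most $p(|D|+|W^*|)$, and display those for which $S(D,W^*,\theta)$ holds. By regularity there is at least one, the run is sound, and the displayed circuits present exactly the members of $Bel_D(W)$. Each is displayed infinitely often, so Proposition 4.1 applies. In the unbounded case, omit the search for $W^*$ and use membership queries. ∎

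This covers directly the propositional formalisms that [5] approaches through argument systems.

**Corollary 4.1.** *Unbounded translations capture the belief-space systems given by:*

1. *the consistent extensions of the default theory $(D,W)$, including normal logic programs read as defaults;*
2. *the objective parts of the consistent stable expansions of the autoepistemic theory $D\cup\{W\}$;*
3. *the theories of the minimal models of $W$ under a parallel or prioritized circumscription policy $D$.*

*Here we put $Bel_D(W)=\{Cn(W)\}$ when there is no consistent extension or expansion.*

*Proof.* An extension is determined by a set of defaults, and an expansion by the truth values of the modal subformulas of $D$. In each case the choice gives a presentation of size polynomial in $|D|$. It is verified by polynomially many tests of whether $W\wedge\psi$ is satisfiable, with $\psi$ of size polynomial in $|D|$ [8, 18]. Such tests, and the test that a world is minimal, take polynomial space with membership queries. So does checking that no choice succeeds. Apply Theorem 4.2. ∎

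We now turn to conclusions read at one level. If that level is to be polynomial, the exhaustive search for $W^*$ is too slow. We replace it by a theorem of Köbler and Lindner [13]: *Boolean circuits are exactly learnable in deterministic polynomial time with equivalence queries and a $\Sigma_2^p$ oracle.* An equivalence query proposes a circuit and receives either confirmation or an input on which it differs from the target. The time is polynomial in the number of inputs and a bound on the size of the target.

**Theorem 4.3.**

1. *An inference system is captured at a fixed point by some translation if and only if it is regular and a polynomial-length presentation of $C_D(W)$ is computable from $(D,W)$ in polynomial space.*
2. *It is captured at a polynomial level by some translation if and only if it is regular and a presentation of $C_D(W)$ is computable from $(D,W)$ in polynomial time with a $\Sigma_2^p$ oracle. In this case the level can be taken to be a fixed point.*

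*Proof.* For necessity, the argument for regularity is as before. In part 2 the level is the same for two equivalent facts once a common $m$ has been chosen. The conjunction of $\mathbb T_{D,|W|}\cup A_n$ presents $C_D(W)$, where $n=2^N$ in part 1 and $n=q(|D|+|W|)$ in part 2. Lemma 2.2(3) computes it within the stated bounds.

For sufficiency in part 1, the device finds $W^*$ as in Theorem 4.1, computes a presentation of $C_D(W^*)$, displays it and stops.

For part 2, Observation 4.1 supplies both kinds of query that the learning algorithm needs. The device thus obtains a circuit $h$ equivalent to $W$ in time polynomial in $|D|+m$. Whether a given string can be extended to a formula of length at most $m$ equivalent to $h$ is a $\Sigma_2^p$ question. So the device finds such a formula $W^*$ one symbol at a time. It then computes a presentation of $C_D(W^*)$, displays it and stops, all in polynomially many steps.

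In both parts the run is sound by regularity, and Proposition 4.1 gives the required fixed point. ∎

**Corollary 4.2.** *Deciding whether a formula is a graded consequence of a theory at level $n$ is $\Delta_3^p$-complete for $n$ in unary and PSPACE-complete for $n$ in binary. Deciding whether it is a consequence at all sufficiently high levels is PSPACE-complete, and so is deciding whether a theory has a fixed point. Hardness holds for unnested theories with two grades.*

*Proof.* An inconsistent theory has every consequence at every level. For consistent theories, the upper bounds follow from Lemma 2.2 and (1), since $\Delta_3^p=\mathrm P^{\Sigma_2^p}$.

For hardness, take $At=\{a\}$ and $W=true$. Use a device that decides the given instance, displays $a$ if it accepts, and stops. It stops within polynomially many steps for a problem in $\Delta_3^p$, and within $2^\ell$ steps for a problem in PSPACE. For the last problem, let it run forever when it rejects. Apply Proposition 4.1. ∎

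### 4.4 Lower Bounds

The results in this subsection use no complexity-theoretic assumption. The first shows that the two grades in Theorem 4.2 cannot be reduced to one.

**Observation 4.3.** *No unnested theory with a single grade has $Lim(\mathbb T,W)=\{Cn(a),Cn(\neg a)\}$.*

*Proof.* We may assume that $\mathcal T=\mathbb T\cup\{W\}$ is consistent. Each member of $A_n$ is supported, so it has a grader in $\mathcal F^n$ and is a candidate of $A_n$. Hence $A_n\cup A_{n+1}$ consists of candidates of one fused grade. A minimal subset inconsistent with $\mathcal T$ would meet $A_{n+1}$ by Lemma 2.2(1), and would defeat all its own members. So there is no such subset. Consecutive levels are therefore jointly consistent, and cannot pass from $Cn(a)$ to $Cn(\neg a)$. ∎

The next two propositions concern a single theory that works for facts of every length. By Corollary 4.1, a polynomial-size theory gives circumscription in the limit. Reading the conclusions at one level requires exponential size, even if the level may depend on the facts. For comparison, the non-compilability results for circumscription in [3] are conditional, but do not assume modularity.

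**Proposition 4.2.** *Let $At=\{a_1,\dots,a_{2k},c\}$. Suppose that for every fact $W$ there is a level $n$ at which the models of $B_n(\mathbb T,W)$ are the inclusion-minimal models of $W$. Then $\mathbb T$ has at least $\binom{2k}{k}$ bodies.*

*Proof.* Identify a world with its set of true atoms. Let $\mathcal S$ be the family of $k$-element subsets of $\{a_1,\dots,a_{2k}\}$. For $X\subseteq\mathcal S$, let $W_X$ have the models $X\cup\{s\cup\{c\}:s\in\mathcal S\}$. The world $s\cup\{c\}$ is always a model of $W_X$, and it is minimal exactly when $s\notin X$.

At the level $n$ given for $W_X$, Lemma 2.2(1) therefore yields
$$s\notin X\iff s\cup\{c\}\text{ extends to a model of }\mathbb T\cup A_n.$$
So the set of bodies $A_n$ determines $X$. If $\mathbb T$ has $N$ bodies, then $2^N\ge2^{|\mathcal S|}$. ∎

Finally, define *majority inference* on $k$ atoms, one of which is $a$. It concludes $Cn(W\wedge a)$ if more than half of the models of $W$ satisfy $a$, and $Cn(W)$ otherwise.

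**Proposition 4.3.** *Majority inference is captured at a fixed point by an unbounded translation. On the other hand, let $(\Delta,W_0)$ be a finite propositional default theory, possibly with auxiliary atoms, such that for every fact $W$ the skeptical consequences of $(\Delta,W_0\cup\{W\})$ over $At$ are those of majority inference. Then $\Delta$ has at least $2^{k-1}-1$ prerequisites and justifications in total.*

*Proof.* A device can count the models of $W\wedge a$ and $W\wedge\neg a$ by membership queries, display $a$ if the first count is larger, and stop. Proposition 4.1 gives the first claim.

For the second, let $r$ be the number of prerequisites and justifications. Majority inference does not conclude $a$ from $true$, so $(\Delta,W_0)$ has an extension $E$ with $a\notin E$. Choose a model of $E\cup\{\neg a\}$, a model of $E\cup\{\neg\phi\}$ for each prerequisite $\phi\notin E$, and a model of $E\cup\{\psi\}$ for each justification $\psi$ consistent with $E$. Let the models of $W$ be the worlds satisfying $a$, together with the restrictions to $At$ of these at most $r+1$ models.

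The deductive closure $E'$ of $E\cup\{W\}$ omits $a$, contains the same prerequisites as $E$, and is consistent with the same justifications. So the same defaults are unblocked with respect to $E$ and $E'$, and $E'$ is closed under them. Any deductively closed set that includes $W_0\cup\{W\}$ and is closed under these defaults includes $E$, and hence $E'$. Thus $E'$ is an extension of $(\Delta,W_0\cup\{W\})$.

It follows that majority inference does not conclude $a$ from $W$. But $W$ has $2^{k-1}$ models satisfying $a$ and at most $r+1$ others. Hence $r+1\ge2^{k-1}$. ∎

## 5 Conclusion

For propositional $Log_A\mathbf{G}$ under free valuations, the proposal of a unified framework in [5] holds in an exact form. Given a bound on the length of the facts, polynomial-time modular translations capture in the limit precisely the regular inference systems in PSPACE. The use of successive levels to display belief spaces reaches every regular family with short presentations recognizable in polynomial space. It needs neither exponentially many terms nor nested grades.

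The results also show where this strength comes from. Polynomially many levels give polynomial time with a $\Sigma_2^p$ oracle. Fixed points give polynomial space, but only for conclusions with short presentations. Oscillation removes that restriction, and when facts have unbounded length it is indispensable for expressing circumscription concisely. Our translations compile decision procedures and may need exponentially many levels, so they are results about expressive power and do not provide efficient reasoners. We make no claim about theories with quantifiers or with an undetermined order of grades.
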